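# ON THE CONDITIONING OF ALGORITHMS FOR GENERALISED SMOOTHING SPLINES

Claude

*Autonomous unpublished manuscript*

## Abstract

Osborne and Prvan argued heuristically that the least squares and Reinsch algorithms for generalised smoothing splines both have condition numbers of order $\delta^{1-2p}/\lambda$. Here $p$ is the state dimension, $\delta$ the data spacing, and $1/\lambda$ the smoothing parameter. We settle these estimates by a short argument based on a change of scale, assuming a model of maximal smoothness, equally spaced data, small $\delta$, and $\delta\le\lambda\le\delta^{1-2p}$. The order is exact for the Reinsch algorithm, and for the least squares algorithm once derivatives are scaled by powers of $\delta$. Without this scaling there is a further factor $(\lambda/\delta)^{1-1/p}$, so the original least squares estimate fails when $p\ge2$ and $\lambda/\delta\to\infty$.

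## 1. Introduction

Suppose that observations $y_i$ are made at $0=t_1<\dots<t_n=1$, and that $\mathcal L$ is a linear differential operator of order $p$. The associated smoothing spline minimises

$$S(f)=\sum_{i=1}^n (y_i-f(t_i))^2+\lambda^{-1}\int_0^1(\mathcal Lf)^2\,dt \tag{1.1}$$

over functions with square integrable $p$th derivative. Reinsch [14] computes it from a banded system whose matrix is the covariance of a vector $\mathbf z$ of differenced data. The stochastic formulations of Wahba [18] and Wecker and Ansley [19] lead instead to a least squares problem, with data matrix $\tilde H$, which can be solved by the method of Paige and Saunders [12].

Osborne and Prvan [10] compare the two approaches. Their principal conclusion, equations (5.14) and (5.24) of that paper, is that $\operatorname{cond}\{\tilde H\}^2$ and $\operatorname{cond}\{\operatorname{var}\{\mathbf z\}\}$ both have order $\delta^{1-2p}/\lambda$ when the spacing $\delta$ tends to zero and $\lambda$ behaves like $\delta^\phi$, $0<\phi<1$. Their argument combines asymptotic eigenvectors, trial sequences and worked examples, and does not establish the lower bounds needed for the smallest eigenvalues. The subject is continued in [11], of which we have seen only the abstract. Aravkin et al. [2] bound the eigenvalues of the dynamics term of the least squares problem, but do not consider this limit.

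Write $A\lesssim B$ if $A/B$ is bounded by a constant depending only on the differential equation and the observation vector, and $A\asymp B$ if also $B\lesssim A$. Let $\tilde H_s$ be the data matrix when the unknowns at each $t_i$ are $f,\delta f',\dots,\delta^{p-1}f^{(p-1)}$. Our main result is the following.

*Let the model of Section 2 satisfy the maximal smoothness condition (2.4), with either a fixed or a diffuse initial state. Let the data be equally spaced, with $\delta=1/(n-1)$ sufficiently small, and let $\delta\le\lambda\le\delta^{1-2p}$. Then the spectral condition numbers satisfy*

$$\operatorname{cond}\{\operatorname{var}\{\mathbf z\}\}\asymp \delta^{1-2p}/\lambda, \tag{1.2}$$

$$\operatorname{cond}\{\tilde H_s\}^2\asymp \delta^{1-2p}/\lambda, \tag{1.3}$$

$$\operatorname{cond}\{\tilde H\}^2\asymp (\delta^{1-2p}/\lambda)\,(\lambda/\delta)^{1-1/p}. \tag{1.4}$$

These hypotheses include the setting of [10, Section 5]. Thus (1.2) proves the Reinsch estimate made there. The least squares estimate cannot be proved as printed, since (1.4) contradicts it for $p\ge2$ and $0<\phi<1$. It becomes true, as (1.3), after scaling.

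The proof occupies Sections 2, 4 and 5. It needs no filter recursions, eigenvector expansions or spline theory, because on a short interval every model is a small perturbation of $f^{(p)}=u$. The individual devices have precedents. The scaling is that of Nordsieck [9], and Krämer and Hennig [8] use it to precondition single filter steps. Small-time estimates of the one-step covariance are familiar in control theory (Seidman [15], Trélat and Zuazua [17]). Inequality (5.2) is a sampling inequality of the kind used by Ragozin [13], at the bandwidth identified by Silverman [16]. The functions $f_k$ in Section 5 are a state space version of de Boor's dual functionals for B-splines [3].

Section 3, which the main proof does not use, recovers the smoothness results of [10]. Related results are due to Kohn and Ansley [7].

## 2. The stochastic model

Let $M(t)$ be a smooth $p\times p$ matrix function on $[0,1]$, let $\mathbf b,\mathbf h$ be constant vectors, and consider

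$$\mathbf x'=M\mathbf x+\mathbf b u,\qquad y_i=\mathbf h^T\mathbf x(t_i)+\varepsilon_i. \tag{2.1}$$

In the stochastic model $u=\sigma\sqrt\lambda\,dw/dt$, where $w$ is a standard Wiener process, and the $\varepsilon_i$ are $N(0,\sigma^2)$, independent of each other and of $w$. The initial state $\mathbf x_0=\mathbf x(0)$ is either *fixed* or *diffuse*. The latter means that it is independently $N(0,\gamma^2I)$ and that $\gamma\to\infty$.

Let $T(t,s)$ be the fundamental matrix with $T(s,s)=I$, and put $K(t,s)=\mathbf h^TT(t,s)\mathbf b$. For any forcing term $u$, variation of constants shows that $f=\mathbf h^T\mathbf x$ satisfies

$$f(t^*)=\mathbf h^TT(t^*,t)\mathbf x(t)+\int_t^{t^*}K(t^*,s)u(s)\,ds. \tag{2.2}$$

We write $K_i(s)$ for the function equal to $K(t_i,s)$ when $s<t_i$ and zero otherwise. Since $\partial_sT(t,s)=-T(t,s)M(s)$, we have

$$\partial_s^jT(t,s)=T(t,s)P_j(s),\qquad P_0=I,\quad P_{j+1}=P_j'-MP_j. \tag{2.3}$$

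The model has *maximal smoothness* if, throughout $[0,1]$,

$$\mathbf h^TP_j\mathbf b=0\quad(j\le p-2),\qquad \beta:=(-1)^{p-1}\mathbf h^TP_{p-1}\mathbf b\ne0. \tag{2.4}$$

This is the condition underlying [10, (3.16), (3.21)]. It holds, with $\beta=1$, for the usual first order form of a monic scalar equation.

Conversely, (2.4) reduces the model to a scalar equation by a standard change of variable. Set $\mathbf c_0=\mathbf h$ and $\mathbf c_{i+1}=\mathbf c_i'+M^T\mathbf c_i$. Then

$$(\mathbf c_i^TP_j\mathbf b)'=\mathbf c_{i+1}^TP_j\mathbf b+\mathbf c_i^TP_{j+1}\mathbf b.$$

By induction on $i$, the product $\mathbf c_i^TP_j\mathbf b$ vanishes for $i+j\le p-2$ and equals $(-1)^j\beta$ for $i+j=p-1$. Hence the matrix $C(t)$ with rows $\mathbf c_0^T,\dots,\mathbf c_{p-1}^T$ is invertible. Also $(\mathbf c_i^T\mathbf x)'=\mathbf c_{i+1}^T\mathbf x+\mathbf c_i^T\mathbf b\,u$, so that

$$C\mathbf x=(f,f',\dots,f^{(p-1)})^T,\qquad \mathcal Lf:=\beta^{-1}\Big(f^{(p)}-\sum_{j<p}a_jf^{(j)}\Big)=u, \tag{2.5}$$

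where the smooth functions $a_j$ are the components of $\mathbf c_p^TC^{-1}$.

## 3. Smoothness properties

The smoothness of $\hat{\mathbf x}(t)=E\{\mathbf x(t)|\mathbf y\}$ can be read from a formula for the estimated forcing term. The formula is classical (compare Bryson and Frazier [4], Kimeldorf and Wahba [6]), and we derive it directly. In this section the mesh is arbitrary, and (2.4) is not assumed until stated.

Let $F$ have rows $\mathbf h^TT(t_i,0)$. For fixed $\mathbf x_0$, put $\Sigma=\operatorname{var}\{\mathbf y\}$ and $\mathbf v=\Sigma^{-1}(\mathbf y-F\mathbf x_0)$. A centred variable $Z$ which is jointly Gaussian with $\mathbf y$ has $E\{Z|\mathbf y\}=\operatorname{cov}(Z,\mathbf y)\mathbf v$. Taking $Z=\varepsilon_i$ shows that the residual $r_i=y_i-\mathbf h^T\hat{\mathbf x}(t_i)$ equals $\sigma^2v_i$. Next take $Z=\mathbf x(t)-T(t,0)\mathbf x_0$, whose covariance with $y_i$ is $\sigma^2\lambda\int_0^tT(t,s)\mathbf bK_i(s)\,ds$. This gives

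$$\hat{\mathbf x}'=M\hat{\mathbf x}+\mathbf b\hat u,\qquad \hat u=\lambda\sum_i r_iK_i. \tag{3.1}$$

The estimate is affine in $\mathbf x_0$, so the prior $N(0,\gamma^2I)$ merely replaces $\mathbf x_0$ by its conditional mean $(\gamma^{-2}I+F^T\Sigma^{-1}F)^{-1}F^T\Sigma^{-1}\mathbf y$. As $\gamma\to\infty$ this converges to a solution of $F^T\Sigma^{-1}(\mathbf y-F\mathbf x_0)=0$, that is, of

$$F^T\mathbf r=0. \tag{3.2}$$

This is also the likelihood equation for a fixed $\mathbf x_0$. So, if $F$ has rank $p$, the diffuse model agrees with the fixed model fitted by maximum likelihood (compare [1]).

As $s$ increases through an interior point $t_i$, the function $\hat u$ loses the term $\lambda r_iK(t_i,s)$. By (2.3) the $j$th derivative of this term at $t_i$ is $\lambda r_i\mathbf h^TP_j(t_i)\mathbf b$. Repeated differentiation of (3.1) now shows that *$\hat{\mathbf x}$ has $k$ continuous derivatives at $t_i$ provided*

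$$\mathbf h^TP_j(t_i)\mathbf b=0,\qquad 0\le j<k, \tag{3.3}$$

*and that the next derivative then has the jump $-\lambda r_i(\mathbf h^TP_k(t_i)\mathbf b)\,\mathbf b$.* In particular, (3.3) is also necessary when $r_i\mathbf b\neq0$.

Under (2.4) the function $\hat f=\mathbf h^T\hat{\mathbf x}$ satisfies $\mathcal L\hat f=\hat u$. It therefore has $2p-2$ continuous derivatives, and the next has the jump $(-1)^p\lambda\beta(t_i)^2r_i$. (The sign is missing from [10, (3.17)].) If (3.2) also holds, then (2.2) gives

$$\sum_i r_i\,g(t_i)=\lambda^{-1}\int_0^1\mathcal L\hat f\,\mathcal Lg\,dt$$

for every admissible $g$. Thus the first variation of the convex functional (1.1) vanishes, and $\hat f$ minimises it. Taking $g$ supported between data points gives $\mathcal L^+\mathcal L\hat f=0$ there, where $\mathcal L^+$ is the formal adjoint.

REMARK 3.1. Suppose that the first $p$ rows of $F$ form an invertible matrix $F_p$. The error in estimating $\mathbf x(t_p)$ by $T(t_p,0)F_p^{-1}(y_1,\dots,y_p)^T$, as in [20], does not involve $\mathbf x_0$. The conditional mean given $y_1,\dots,y_p$ has no larger error covariance. That covariance is therefore bounded as $\gamma\to\infty$, which is [10, (4.8)].

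## 4. Computation

From now on the hypotheses of the main result are in force. Since $C$ and $C^{-1}$ are bounded, the substitution (2.5) changes the singular values of $\tilde H$ only by bounded factors, and it does not affect $\mathbf z$. We may therefore take

$$\mathbf x=(f,\dots,f^{(p-1)})^T,\qquad \mathbf h=\mathbf e_1,\qquad \mathbf b=\beta(t)\mathbf e_p,\qquad M=N+\mathbf e_p(a_0,\dots,a_{p-1}),$$

where $N$ has ones on the superdiagonal and zeros elsewhere.

For small $\tau$ of either sign let $D_\tau=\operatorname{diag}(1,\tau,\dots,\tau^{p-1})$. Then $\tau D_\tau MD_\tau^{-1}=N+O(\tau)$, so Gronwall's inequality gives

$$D_\tau T(t+\alpha\tau,t+\alpha^*\tau)D_\tau^{-1}=e^{(\alpha-\alpha^*)N}+O(\tau), \tag{4.1}$$

uniformly for $\alpha,\alpha^*\in[0,p]$ and arguments in $[0,1]$. There is consequently a constant $\tau_0\le1/(2p)$ such that the following hold for $0<|\tau|\le\tau_0$ and $\delta\le\tau_0/2$.

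(a) *If $|t-s|\le p|\tau|$ then $|K(t,s)|\lesssim|\tau|^{p-1}$.* This is the $(1,p)$ entry of (4.1).

(b) *The matrix $R(t,\tau)$ with rows $\mathbf e_1^TT(t+k\tau,t)D_\tau^{-1}$, $0\le k<p$, has a bounded inverse.* Indeed it differs by $O(\tau)$ from the invertible matrix $(k^j/j!)_{0\le k,j<p}$.

(c) *The matrices $G_i=\int_{t_i}^{t_{i+1}}T(t_{i+1},s)\mathbf b\mathbf b^TT(t_{i+1},s)^Tds$ satisfy $D_\delta G_iD_\delta\asymp\delta^{2p-1}I$ as quadratic forms.* Indeed $\delta^{1-2p}\beta(t_i)^{-2}D_\delta G_iD_\delta$ differs by $O(\delta)$ from the Gram matrix on $[0,1]$ of the components of $e^{\alpha N}\mathbf e_p$. These are the independent functions $\alpha^j/j!$.

The least squares algorithm has unknowns $\mathbf x_i=\mathbf x(t_i)$. With $\mathbf d_i=\mathbf x_{i+1}-T(t_{i+1},t_i)\mathbf x_i$, its data matrix satisfies [10, (5.7)]

$$H(\mathbf x):=\sigma^2\|\tilde H\mathbf x\|^2=\sum_{i=1}^n(\mathbf e_1^T\mathbf x_i)^2+\lambda^{-1}\sum_{i=1}^{n-1}\mathbf d_i^TG_i^{-1}\mathbf d_i. \tag{4.2}$$

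For a fixed initial state, $\mathbf x_1$ is not an unknown and this form is restricted to $\mathbf x_1=0$. Our trial vectors will all have $\mathbf x_1=0$, so both cases are treated together. The scaled unknowns are $\boldsymbol\xi_i=D_\delta\mathbf x_i$, and $\tilde H_s\boldsymbol\xi=\tilde H\mathbf x$.

The forcing term $u(s)=\mathbf b^TT(t_{i+1},s)^TG_i^{-1}\mathbf d_i$ carries $\mathbf x_i$ to $\mathbf x_{i+1}$. Any other that does so differs from it by a function orthogonal to it on $[t_i,t_{i+1}]$. Hence the least value of $\int_{t_i}^{t_{i+1}}u^2$ for this transition is $\mathbf d_i^TG_i^{-1}\mathbf d_i$, and

$$H(\mathbf x)=\min_f\Big\{\sum_if(t_i)^2+\lambda^{-1}\int_0^1(\mathcal Lf)^2\Big\}, \tag{4.3}$$

the minimum being over those $f$ whose state at each $t_i$ is $\mathbf x_i$.

The Reinsch algorithm uses $\mathbf z=J\mathbf y$, where $z_i=\sum_{j=0}^p\Delta_{ij}y_{i+j}$ for $1\le i\le n-p$, and

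$$\sum_{j=0}^p\Delta_{ij}\mathbf e_1^TT(t_{i+j},t_i)=0,\qquad\sum_{j=0}^p|\Delta_{ij}|=1. \tag{4.4}$$

Multiply the first relation by $D_\delta^{-1}$. By (b) and (4.1), $|\Delta_{ij}|\lesssim|\Delta_{ip}|$ for all $j$, so that

$$|\Delta_{ip}|\asymp1. \tag{4.5}$$

Write $Jf$ for $J$ applied to the values $f(t_i)$. Let $B_i=\sum_j\Delta_{ij}K_{i+j}$ on $[t_i,t_{i+p}]$, and $B_i=0$ elsewhere. Then (2.2) gives

$$(Jf)_i=\int_0^1B_i\,\mathcal Lf,\qquad \operatorname{var}\{\mathbf z\}=\sigma^2(JJ^T+\lambda W),\qquad W_{ij}=\int_0^1B_iB_j. \tag{4.6}$$

## 5. Implications

Put $\rho=\lambda\delta^{2p-1}$ and $\ell=(\delta/\lambda)^{1/(2p)}$. The assumption on $\lambda$ says that $\delta^{2p}\le\rho\le1$, or equivalently that $\delta\le\ell\le1$. We show that the extreme eigenvalues have the exact orders in Table 5.1. Taking ratios then gives (1.2)–(1.4).

TABLE 5.1. Orders of the extreme eigenvalues.

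| Matrix | Smallest | Largest |
|---|---|---|
| $\sigma^2\tilde H^T\tilde H$ | $\ell^{2p-2}$ | $1/\rho$ |
| $\sigma^2\tilde H_s^T\tilde H_s$ | $1$ | $1/\rho$ |
| $JJ^T+\lambda W$ | $\rho$ | $1$ |

(i) *The largest eigenvalues of the least squares problem.* The matrices $A_i=D_\delta T(t_{i+1},t_i)D_\delta^{-1}$ are bounded by (4.1), and (c) gives

$$H(\mathbf x)\asymp\sum_i(\mathbf e_1^T\boldsymbol\xi_i)^2+\rho^{-1}\sum_i\|\boldsymbol\xi_{i+1}-A_i\boldsymbol\xi_i\|^2\lesssim\rho^{-1}\|\boldsymbol\xi\|^2\le\rho^{-1}\|\mathbf x\|^2. \tag{5.1}$$

Both bounds are attained in order when $\mathbf x_n=\mathbf e_1$ and all other $\mathbf x_i$ vanish.

(ii) *Lower bounds for its smallest eigenvalues.* The idea is to recover each state from $p$ values of $f$ spaced about $\ell$ apart. Let $m=\lceil\tau_0\ell/(2\delta)\rceil$, so that $m\delta\asymp\ell$ and $m\delta\le\tau_0$. For each $i$ choose $\tau=\pm m\delta$ so that the interval $I_i$ joining $t_i$ to $t_i+(p-1)\tau$ lies in $[0,1]$.

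Let $f$ attain the minimum in (4.3). By (2.2), the components of $R(t_i,\tau)D_\tau\mathbf x_i$ differ from the values $f(t_i+k\tau)$ by integrals of $K\,\mathcal Lf$ over parts of $I_i$. So (a), (b) and the Cauchy–Schwarz inequality give

$$\|D_\ell\mathbf x_i\|^2\lesssim\sum_{k=0}^{p-1}f(t_i+k\tau)^2+\ell^{2p-1}\int_{I_i}(\mathcal Lf)^2.$$

Now sum over $i$. Each data point occurs at most $2p$ times, and each mesh interval lies in at most $2pm\lesssim\ell/\delta$ of the $I_i$. Since $\ell^{2p}/\delta=1/\lambda$, we obtain

$$\sum_i\|D_\ell\mathbf x_i\|^2\lesssim H(\mathbf x). \tag{5.2}$$

Because $\delta\le\ell\le1$, the left side is at least $\|\boldsymbol\xi\|^2$ and at least $\ell^{2p-2}\|\mathbf x\|^2$.

(iii) *Attainment of these bounds.* Fix a smooth function $g$ with $g(\alpha)=\alpha^p$ on $[0,1]$ and $g(\alpha)=0$ for $\alpha\ge2$. Let the $\mathbf x_i$ be the states of $f(t)=g(t/\ell)$, so that $\mathbf x_1=0$. This function vanishes beyond $2\ell$, and satisfies $|f|\lesssim1$ and $|\mathcal Lf|\lesssim\ell^{-p}$. Hence (4.3) gives

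$$H(\mathbf x)\lesssim\ell/\delta+\lambda^{-1}\ell^{1-2p}=2\ell/\delta.$$

At least $\ell/(4\delta)$ data points lie in $[\ell/2,\ell]$, and there $f\ge2^{-p}$ and $f^{(p-1)}\ge\ell^{1-p}/2$. Therefore

$$H(\mathbf x)\lesssim\|\boldsymbol\xi\|^2,\qquad H(\mathbf x)\lesssim\ell^{2p-2}\|\mathbf x\|^2. \tag{5.3}$$

This completes the first two rows of the table.

(iv) *The matrix $W$.* We claim that

$$W\asymp\delta^{2p-1}I. \tag{5.4}$$

The upper bound holds because $W$ has at most $2p-1$ nonzero entries in each row, each $O(\delta^{2p-1})$ by (a).

For the lower bound let $1\le k\le n-p$. Let $f_k$ vanish up to $t_k$, pass with least $\int(\mathcal Lf_k)^2$ to the state $D_\delta^{-1}R(t_{k+1},\delta)^{-1}\mathbf e_p$ at $t_{k+1}$, and satisfy $\mathcal Lf_k=0$ afterwards. By (b) and (c), $\int(\mathcal Lf_k)^2\lesssim\delta^{1-2p}$.

The values of $f_k$ at $t_{k+1},\dots,t_{k+p}$ are $0,\dots,0,1$. The rows of $J$ before the $k$th thus meet only zero values, while those after it meet a solution of $\mathcal Lf=0$. Hence $Jf_k=\Delta_{kp}\mathbf e_k$. For any vector $\mathbf v$, (4.5), (4.6) and the Cauchy–Schwarz inequality now give

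$$v_k^2\lesssim(\mathbf v^TJf_k)^2\lesssim\delta^{1-2p}\int_{t_k}^{t_{k+1}}\Big(\sum_iv_iB_i\Big)^2.$$

Summing over $k$ yields $\|\mathbf v\|^2\lesssim\delta^{1-2p}\,\mathbf v^TW\mathbf v$, which proves (5.4). From (4.6) and (5.4) we also have, for every $f$,

$$\|Jf\|^2\le\|W\|\int_0^1(\mathcal Lf)^2\lesssim\delta^{2p-1}\int_0^1(\mathcal Lf)^2. \tag{5.5}$$

(v) *The Reinsch matrix.* The absolute row sums of $J$ equal $1$ and its absolute column sums are at most $p+1$, so $\|J\|\asymp1$. Also $\lambda W\asymp\rho I$, with $\rho\le1$. The largest eigenvalue of $JJ^T+\lambda W$ therefore has order $1$, and the smallest has order at least $\rho$. It remains to show that $JJ^T$ has an eigenvalue which is $O(\rho)$.

By (4.5), $J$ has full row rank, so its null space has dimension $p$. Some nonzero polynomial $q$ of degree at most $p$ thus has its vector of values orthogonal to this null space. On this fixed finite dimensional space of polynomials,

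$$\int_0^1(\mathcal Lq)^2\lesssim\int_0^1q^2\lesssim\delta\sum_iq(t_i)^2$$

for small $\delta$, by convergence of Riemann sums. Then (5.5) gives $\|Jq\|^2\lesssim\delta^{2p}\sum_iq(t_i)^2$. So the smallest eigenvalue of $JJ^T$ is $O(\delta^{2p})$, and $\delta^{2p}\le\rho$. The proof of the main result is complete.

REMARK 5.1. The step of [10] which fails is the assertion, following (5.12) there, that the Rayleigh quotient of (4.2) cannot have order smaller than $1$. The function in (iii) has bounded values but large derivatives. These enlarge $\|\mathbf x\|$ and reduce the quotient to order $(\delta/\lambda)^{1-1/p}$. The scaling by $D_\delta$ removes this effect. For a scalar equation it only rescales the columns of $\tilde H$, and it leaves the fitted values $f(t_i)$ among the unknowns. In this form the conclusion that the two algorithms are equally sensitive is correct.

REMARK 5.2. The square in (1.3) and (1.4) arises because the least squares perturbation bound [5] used in [10] is proportional to $2\operatorname{cond}/\cos\theta+\tan\theta\operatorname{cond}^2$. Here $\sin^2\theta=\min S/\|\mathbf y\|^2$, a fixed initial state being taken as zero. Suppose that $y_i=\eta(t_i)+\varepsilon_i$, with $\eta$ continuous and not identically zero, and that $\delta/\lambda\to0$. Then $\theta$ stays away from $0$ and $\pi/2$ with probability tending to one.

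To see this, note that $\|\mathbf y\|^2/n\to\sigma^2+\int\eta^2$ in probability. Choose a fixed smooth $f$, vanishing near $0$, with $\int(\eta-f)^2<\int\eta^2$. Then $S(f)/n\to\sigma^2+\int(\eta-f)^2$, which keeps $\sin\theta$ away from $1$. In the other direction, (5.5) and $\rho\le1$ give $\|J\mathbf y\|^2\lesssim S(f)$ for every $f$. The mean of $\|J\mathbf y\|^2$ is at least $\sigma^2(n-p)/(p+1)$. Its variance is $O(n)$, since components more than $p$ apart are independent. Chebyshev's inequality therefore keeps $\sin\theta$ away from $0$.
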